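# Iterated marginal screening for a positive extreme value index: a necessary and sufficient copula condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing nonparametric screening theory for the extreme value index assumes that the active covariates have a marginal signal. This paper determines when such a signal can be found. We consider a continuous positive index that depends on a fixed number of $p$ covariates with uniform marginals. The tail obeys a uniform first-order condition, its location and scale may depend on all covariates, and dependence among the covariates is restricted only by an overlap condition. Call a proper subset of the active covariates a trap if, at each of its values, the maximizers of the index over the other active covariates carry a copula. We prove that iterated marginal screening can succeed throughout this model if and only if there is no trap. Without a trap, an explicit procedure recovers the active set exactly from $n=O(\log p)$ observations in $O(np)$ operations. This case contains an open dense set of index functions. With a trap, some slowly varying factor defeats every marginal utility at every sample size, and the statistical query cost is at least of order $p^2$. For independent active covariates we obtain the exact exponent of $p$ in the worst-case query cost.

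## 1 Introduction

The extreme value index (EVI) measures how heavy a tail is, and it governs extrapolation to rare events (de Haan and Ferreira [1]). When covariates are recorded, the EVI becomes a function $\gamma(x)$. With many covariates, this function cannot be estimated nonparametrically until the few that enter it have been found.

Most high-dimensional results rest on a parametric form. Sasaki et al. [2] penalized the log-linear model of Wang and Tsai [3], and Chen and Zhou [4] let the covariates act on the tail scale under a constant EVI. On the nonparametric side, Gardes and Podgorny [5] studied dimension reduction for $\gamma$, and Yang [6] tested whether it is constant.

Yoshida and Umezu [7] brought the sure independence screening of Fan and Lv [8] to this problem, ranking covariates by a kernel Pickands utility. Their guarantee assumes that every active covariate has a large population utility, and their consistency theorem assumes in addition that every inactive one has a small utility. They left two questions open: how to handle correlated covariates, and how to separate effects on the EVI from effects on location and scale. A more basic question lies behind both. For which functions $\gamma$ can the active covariates be found by examining one covariate at a time?

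In this paper, we answer these questions for continuous positive $\gamma$ with a fixed number of active covariates. We assume uniform covariate marginals, a uniform first-order tail condition and an overlap condition. The answer depends only on where $\gamma$ is largest. Fix a proper subset of the active covariates, possibly empty, and maximize $\gamma$ over the others. If the set of maximizers carries a copula for all values of the fixed covariates, we call the subset a trap. We prove the following.

- If there is no trap, the active set can be recovered exactly in time linear in $p$, from $O(\log p)$ observations. This holds for every admissible covariate distribution and slowly varying factor. No marginal signal or second-order condition is assumed.
- If there is a trap, some slowly varying factor makes every iterated marginal ranking fail, whatever the utility and the sample size.
- Replacing copulas by $r$-wise uniform distributions defines an integer $\ell(\gamma)$. For independent active covariates, the worst-case statistical query cost is of exact order $p^{\ell(\gamma)}$.

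The closest result in learning theory is due to Joshi et al. [9], who extended the leap complexity of Abbe et al. [10]. For independent covariates and a fixed conditional law that involves only a few of them, they found the query cost of recovering those few. Here the covariates are dependent, all of them may affect the response, and the criterion is a property of the EVI alone.

The main difficulty lies in the converse. A trap describes only a possible limit of the covariate distribution in the tail, usually a singular one. From it we must build a response that is exactly independent of each hidden covariate at every level and has the prescribed EVI at every point.

We borrow several ideas. The concentration of extreme observations near the maximizers of $\gamma$ is known [5, 6]. Supporting an $r$-wise uniform distribution is a familiar hardness criterion for constraint satisfaction (Austrin and Mossel [11], Kothari et al. [12]). Our search step is boosting by level sets (Mansour and McAllester [13], Globus-Harris et al. [14]), and greedy inclusion followed by pruning follows Bresler [15]. Once the hidden response has been built, the query bound follows from an orthogonality argument of the kind used in [9].

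Section 2 defines traps and the procedure. Section 3 states the theorems, Section 4 evaluates $\ell(\gamma)$ in examples, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Iterated screening of the extreme value index function

### 2.1 Conditional extreme value index and traps

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X=(X^{(1)},\ldots,X^{(p)})$ has standard uniform marginals. For an index set $B$, write $X^B$ for the subvector. We have in mind the model
$$
S(y\mid x)=P(Y>y\mid X=x)=y^{-\alpha(x^{\mathcal M})}L(y\mid x),\qquad \alpha=1/\gamma,
$$
where $L(\cdot\mid x)$ is slowly varying and may depend on all $p$ coordinates. The active set $\mathcal M$ consists of $s\ge1$ unknown indices, listed in some order. Throughout, $\gamma:[0,1]^s\to(0,\infty)$ is continuous and nonconstant in each argument. We put $\bar\alpha=\max\alpha$ and $\underline\alpha=\min\alpha$.

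For $T\subsetneq\mathcal M$, let $H=\mathcal M\setminus T$ and write $x^{\mathcal M}=(u,v)\in[0,1]^T\times[0,1]^H$. For $\Delta\ge0$, define
$$
R_T(u,\Delta)=\{v:\alpha(u,v)\le \min_{v'}\alpha(u,v')+\Delta\}.
$$
Thus $R_T(u,0)$ is the set of maximizers of $\gamma(u,\cdot)$. A probability measure on a cube is *$r$-uniform* if all its marginals of dimension at most $r$ are Lebesgue measure. A $1$-uniform measure is a copula.

**Definition.** A set $T\subsetneq\mathcal M$ is an *$r$-trap* if, for every $u\in[0,1]^T$, some $r$-uniform measure is concentrated on $R_T(u,0)$. A *trap* is a $1$-trap. The *screening order* $\ell(\gamma)$ is the least $r\ge1$ for which there is no $r$-trap.

An $(r+1)$-trap is an $r$-trap. An $r$-trap has $|H|>r$, since otherwise $\gamma$ would be constant in $v$. Hence $1\le\ell(\gamma)\le s$.

### 2.2 Screening procedure

The procedure uses positive integers $r,\bar s,m,J$ and positive numbers $t,\Delta,\epsilon$. Divide $[0,1]$ into $m$ equal intervals. A *cell* of $[0,1]^B$ is a product of such intervals, and $\langle x^B\rangle$ is the cell containing $x^B$. Let $\mathcal G=\{0,1/J,\ldots,1\}$.

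**Step 1 (search).** Given an index set $T$ and a cell $Q$ of $[0,1]^T$, put
$$
Z_i=I(Y_i>e^t,\ X_i^T\in Q),\qquad \hat\rho(g)=\frac1n\sum_{i=1}^n\{Z_i-g(X_i)\}^2 .
$$
Start from $g_0=0$. In round $k=1,\ldots,J^2$, give each set $A$ disjoint from $T$ with $1\le|A|\le r$ the utility
$$
\hat d_A=\hat\rho(g_{k-1})-\min_\phi\hat\rho\big(\phi(g_{k-1},\langle x^A\rangle)\big),
$$
where $\phi$ ranges over maps from $\mathcal G\times\{\text{cells}\}$ to $\mathcal G$. The minimum is attained by rounding group means of $Z_i$. Let $A_k$ have the largest utility, and let $g_k$ be its fitted function. Let $\mathcal C(T)$ be the union of the sets $A_k$ over all rounds and all cells $Q$.

**Step 2 (iteration).** Put $\mathcal T_0=\{\emptyset\}$ and
$$
\mathcal T_{k+1}=\{T\cup\{j\}:T\in\mathcal T_k,\ j\in\mathcal C(T)\},\qquad 0\le k<\bar s .
$$
The screened set $\widehat{\mathcal S}$ is the union of all members of these families.

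**Step 3 (pruning).** For $B\in\bigcup_k\mathcal T_k$, call a cell $Q$ of $[0,1]^B$ *populated* if it contains at least $4\epsilon n$ of the points $X_i^B$. Let $N(Q)=\#\{i:Y_i>e^t,\ X_i^B\in Q\}$. Put $j$ in $\widehat{\mathcal M}$ if, for some such $B\ni j$, two populated cells $Q,Q'$ that differ only in coordinate $j$ satisfy
$$
N(Q)>e^{t\Delta/2}N(Q').
$$

We have $|\widehat{\mathcal S}|\le2(rJ^2m^{\bar s})^{\bar s}$. For fixed tuning parameters, the procedure takes $O(np^r)$ operations. The case $r=1$ is iterated marginal screening.

### 2.3 Role of the tuning parameters

The integer $\bar s$ is an upper bound on $s$. The resolution $m$ must make the oscillation of $\alpha$ within a cell small compared with $\Delta$.

The threshold $e^t$ separates the EVI from the other tail parameters. A change of $\Delta$ in $\alpha$ changes an exceedance probability by the factor $e^{t\Delta}$, whereas $L$ and the covariate distribution contribute only $e^{o(t)}$.

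The integer $J$ sets the length of the search. Inactive covariates may win early rounds, through correlation or through $L$. The winning utilities sum to at most one, however, so this cannot continue while an active covariate has a utility bounded away from zero.

### 2.4 Toy example

A bounded factor $L$ can hide even a monotone EVI. Let $s\ge2$, let the covariates be independent, and put
$$
\alpha(x^{\mathcal M})=1+\min_{j\in\mathcal M}b(x^{(j)}),\qquad b(z)=(1-3z)_+ .
$$
For an exact Pareto response, $E[\log Y\mid X^{(j)}]$ is nonconstant for each active $j$, so marginal screening works.

Now, for $y\ge1$, let $c(z,y)=1-y^{-b(z)}$ when $z\le1/3$. For $z>1/3$, let $c(z,y)$ be the constant in $[-1/2,0]$ that makes $\int_0^1c(z,y)\,dz=0$. With $\Pi(x,y)=\prod_{j\in\mathcal M}c(x^{(j)},y)$, give $Y$ the conditional density
$$
f(y\mid x)=\frac{1+\Pi(x,1/y)}2\,I(0<y<1)+\frac{1-\Pi(x,y)}{2y^2}\,I(y\ge1).
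$$
The quantity $y^{\alpha-1}(1-\Pi)$ lies in $[1/2,s]$ and converges as $y\to\infty$. Hence the EVI is still $1/\alpha$, and $1/8\le L\le s/2$. Integrating over any one active coordinate removes $\Pi$, so $Y$ is independent of any $s-1$ covariates.

Here $\ell(\gamma)=s$. Indeed, the uniform law on the points with an odd number of coordinates above $1/2$ is $(s-1)$-uniform and is concentrated on the maximizers of $\gamma$.

This example also contains a well-known computational problem. Take uniform signs $\sigma_1,\ldots,\sigma_p$ and the label $\chi=\prod_{j\in\mathcal M}\sigma_j$. Draw a standard Pareto variable $\xi$, draw the $X^{(j)}$ independently from the densities $1+\sigma_jc(\cdot,\xi)$, and set $Y=\xi^{-\chi}$. Then $X$ is uniform and independent of $\xi$, and $E[\chi\mid X,\xi]=\Pi(X,\xi)$, which gives the law above. Any method that finds $\mathcal M$ here therefore learns sparse parities from the same number of examples; see Klivans and Servedio [16] for that problem.

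## 3 Asymptotic properties

We use two conditions.

**(C1)** There is a nonincreasing function $\omega:(0,\infty)\to[0,\infty]$ with $\omega(t)\to0$ as $t\to\infty$ such that, for all $x$ and $t$,
$$
|t^{-1}\log S(e^t\mid x)+\alpha(x^{\mathcal M})|\le\omega(t).
$$

**(C2)** For each $m\ge1$ and $\epsilon\in(0,1)$ there is $\eta(m,\epsilon)>0$ such that, with probability at least $1-\epsilon$,
$$
\min_Q P(X^{\mathcal M}\in Q\mid X^{\mathcal M^c})\ge\eta(m,\epsilon),
$$
where $Q$ ranges over the cells of $[0,1]^{\mathcal M}$.

Condition (C1) says that $\log L(y\mid x)/\log y\to0$ uniformly in $x$. It is preserved when $Y$ is replaced by $\mu(X)+\sigma(X)Y$, for any bounded measurable $\mu$ and $\log\sigma$.

Condition (C2) says that the inactive covariates do not confine the active ones to part of the cube. It holds, with $\eta$ free of $p$, for Gaussian copulas whose correlation matrices have eigenvalues at least $\lambda>0$. On the Gaussian scale, the conditional covariance of the active block then lies between $\lambda I$ and $sI$, and the conditional mean has second moment at most $s$. This covers equicorrelated designs and the autoregressive design of [7], with any fixed correlation in $[0,1)$.

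For a finite nonnegative measure $\nu$ on $[0,1]^H$, let
$$
\operatorname{disc}(\nu)=\max_{A\subset H,\ 1\le|A|\le r}\ \sum_Q|\nu\{v^A\in Q\}-P(X^A\in Q)|,
$$
where the sum is over the cells of $[0,1]^A$. Define
$$
\kappa_r(m,\Delta)=\min_{T\subsetneq\mathcal M}\ \sup_u\ \inf\{\operatorname{disc}(\nu):\nu\text{ is concentrated on }R_T(u,\Delta)\}.
$$
For $r=1$ this depends on $\gamma$ only. Let $\delta_m=\max\{|\alpha(z)-\alpha(z')|:\|z-z'\|_\infty\le1/m\}$. The first result is a finite-sample guarantee.

**Theorem 1.** *Suppose that (C1) and (C2) hold and that $s\le\bar s$. With $\eta=\eta(m,\epsilon)$, assume that*
$$
8\epsilon\le\min\Big\{\kappa_r(m,\Delta),\ \min_QP(X^{\mathcal M}\in Q)\Big\},\tag{1}
$$
$$
2\delta_m+2\omega(t)+\frac1t\log\frac3{\epsilon\eta}\le\frac\Delta2,\qquad J\ge\frac{2e^{t\{\bar\alpha+\omega(t)\}}}{\epsilon\eta}.\tag{2}
$$
*Then*
$$
P(\widehat{\mathcal M}\ne\mathcal M)\le4\exp\{-2nJ^{-4}+rJ^2\log p+m^rJ^4+\bar s\log(2pm)\}.
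$$

Since $\widehat{\mathcal M}\subset\widehat{\mathcal S}$, this includes the sure screening property. We turn to the converse, for which the next theorem is the key.

**Theorem 2.** *Let $T$ be an $r$-trap, and let $(U,V)$ be uniform on $[0,1]^T\times[0,1]^H$. There is a conditional density $f(y\mid u,v)$ of $Y$ such that:*

*(i) (C1) holds for some $\omega$, and $yf(y\mid u,v)/S(y\mid u,v)\to\alpha(u,v)$ uniformly as $y\to\infty$;*

*(ii) $V^A$ is independent of $(Y,U)$ for every $A\subset H$ with $|A|\le r$;*

*(iii) $\int\sup_vf(y\mid u,v)\,dy\le2$ for every $u$.*

Part (i) is the von Mises condition, so every conditional law is in the maximum domain of attraction with index $\gamma(u,v)$.

We apply Theorem 2 to two classes of methods. A *ranking rule of order $r$* starts from $D=\emptyset$ and runs for a finite number of rounds. In each round, every set $A$ of at most $r$ indices, including the empty set, receives a utility. The utility may be any function of $A$, the earlier winners and the data $\{(Y_i,X_i^{D\cup A})\}_{i\le n}$. The set with the largest utility is added to $D$, with ties broken in a fixed order. Keeping the top-ranked covariates for any marginal utility, including that of [7], is a rule of order one. So is forward selection with any criterion. Steps 1 and 2 form a rule of order $r$.

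A *statistical query algorithm* (Kearns [17]) adaptively chooses $K$ functions of $(Y,X)$ with values in $[0,1]$. An oracle returns their expectations with arbitrary errors of size at most $\tau$. A query may involve all the covariates. As in [9], the *cost* is $K/\tau^2$.

**Theorem 3.** *Suppose that $\ell(\gamma)>r$. There is a function $\omega$ and, for each $p>s$, a finite family of laws with independent covariates satisfying (C1), for which the following bounds hold on average over the family.*

*(i) For every $n$, a ranking rule of order $r$ that selects at most $d$ covariates retains $\mathcal M$ with probability at most $2^sd/(p-s)$.*

*(ii) For a suitable oracle, a statistical query algorithm that outputs at most $d$ covariates retains $\mathcal M$ with probability at most*
$$
\frac d{p-s}+\frac K{\tau^2}\Big(\frac sp\Big)^{r+1}.
$$

*Moreover, let $n\ge2$ and let $\gamma'$ be another index function with $\|1/\gamma'-\alpha\|_\infty\le\min(1/\log n,\underline\alpha/2)$. Then (i) holds for $\gamma'$, with $1/n$ added to the bound and with a function $\omega'$ that depends only on $\gamma$ and $r$.*

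By the last statement, the failure is stable: at a small distance $\delta$ from a function with a trap, it persists up to sample size $e^{1/\delta}$.

Let $\mathcal P_p^r(\gamma,\omega,\eta)$ be the class of laws satisfying (C1) and (C2) under which any $r$ or fewer active covariates are independent. **For $r=1$ this imposes no independence.** Our main result is the following characterization.

**Theorem 4.** *Fix $\gamma$ as in Section 2.1 and $r\ge1$. The following statements are equivalent.*

*(a) $\ell(\gamma)\le r$.*

*(b) For all $\omega,\eta$ there are tuning parameters and a constant $C$, free of $n$ and $p$, with the following property. Whenever $p>s$ and $n\ge C\log p$, the procedure takes at most $Cnp^r$ operations, $|\widehat{\mathcal S}|\le C$, and*
$$
P(\widehat{\mathcal M}=\mathcal M)\ge1-e^{-n/C}\quad\text{for every law in }\mathcal P_p^r(\gamma,\omega,\eta).
$$

*(c) For all $\omega,\eta$, some ranking rules of order $r$, with some sample sizes, select $o(p)$ covariates and retain $\mathcal M$ with probability tending to one as $p\to\infty$, uniformly over $\mathcal P_p^r(\gamma,\omega,\eta)$.*

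*(d) Statement (c) holds with statistical query algorithms of cost $o(p^{r+1})$ in place of ranking rules.*

*If the active covariates are independent, then query cost $O(p^{\ell(\gamma)})$ suffices for exact recovery for all $\omega,\eta$, and cost of this order is necessary for some $\omega,\eta$.*

Sure screening does not require knowledge of the right tuning parameters. Enumerate the positive integer vectors $(\bar s,m,J,t)$ and take the union of the screened sets for the first $k_n\to\infty$ of them. Under (a), this union contains $\mathcal M$ with probability tending to one on each class $\mathcal P_p^r(\gamma,\omega,\eta)$, provided that $\log p=o(n)$. Its size, and its running time divided by $np^r$, can be made to grow arbitrarily slowly.

## 4 Examples

The screening order can often be read from the maximizers of $\gamma$.

**Proposition 1.**

*(i) If no coordinate projection of $\arg\max\gamma$ is the whole of $[0,1]$, then $\ell(\gamma)=1$. Such functions form an open dense subset of the positive continuous functions in the uniform norm.*

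*(ii) $\ell(\gamma)$ is at most one plus the Hausdorff dimension of $\arg\max\gamma$.*

*(iii) If $\gamma$ is a strictly monotone transformation of a sum of continuous functions of at most $k$ coordinates each, then $\ell(\gamma)\le k$.*

*(iv) Let $\gamma(z)=G(\theta^\top z)$, where all $\theta_j\ne0$ and $G$ has a unique maximizer $c$ on the range of $\theta^\top z$. Then $\ell(\gamma)\le2$, and $\ell(\gamma)=1$ if $c\ne\sum_j\theta_j/2$.*

Thus log-linear and generalized additive models have order one, as does every function with finitely many maximizers.

Order one is much weaker than a marginal signal in the EVI. The EVI given a subset of the covariates is the maximum of $\gamma$ over the others; see [5]. Take $\gamma(z)=G(z_1+\cdots+z_s)$, with a unique peak at an integer $k$, $1\le k<s/2$. The EVI given any $k$ covariates is then constant, and yet $\ell(\gamma)=1$. On the other hand, for $s=2$ and a peak at $1$, the maximizers carry the countermonotone copula, and $\ell(\gamma)=2$.

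Theorem 1 also allows $s$ to grow. Suppose that $r,m,\Delta,\bar\alpha,\omega$ are fixed, $\delta_m\le\Delta/8$, $\bar s=O(s)$, and (1) holds with $\epsilon,\eta\ge e^{-O(s)}$. We can then take $t=O(s)$ and $J=e^{O(s)}$, so $n\ge e^{Cs}\log p$ suffices.

The form of this requirement cannot be improved. Take independent covariates and an exact Pareto response with $\alpha(z)=2-(2\min_jz_j-1)_+$. Choosing $u=(1,\ldots,1)$ gives $\kappa_1(32,1/2)\ge1/2$, so the conditions just listed hold. One observation has Kullback–Leibler divergence at most $2^{-s}$ from the model $\alpha\equiv2$. By Fano's inequality, no method recovers $\mathcal M$ with worst-case probability above $(n2^{-s}+\log2)/\log\binom ps$.

Finally, the independence required in Theorem 4 for $r\ge2$ cannot be dropped.

**Proposition 2.** *For every $r\ge2$ there is a function $\gamma$ with $\ell(\gamma)\le2$ for which bounds (i) and (ii) of Theorem 3 hold at order $r$, with $p-1$ in place of $p$. The laws used have dependent covariates and satisfy (C1) and (C2) with $\omega,\eta$ free of $p$.*

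## 5 Discussion

Under (C1) and (C2), the maximizers of a continuous positive EVI decide whether iterated marginal screening can be guaranteed to work. When it can, correlation and covariate-dependent location and scale do not prevent exact selection in linear time.

The results have limits. The constants are large, and we make no claim about performance at moderate sample sizes. We assume exactly uniform marginals and treat only heavy tails, whereas the utility of [7] is defined for either sign of the EVI. The lower bounds are worst-case over the slowly varying factor. They apply to ranking rules and statistical queries, not to all algorithms.

Two problems remain open. One is the exact query exponent when $\ell(\gamma)\ge2$ and the active covariates are dependent. The other is the criterion for short tails, where extreme observations gather at the largest endpoint rather than at the largest EVI.

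## Appendix: Proofs of Theorems

**Lemma 1.** *Suppose that $\ell(\gamma)\le r$ and that any $r$ or fewer active covariates are independent. There are $m_0$, $\Delta>0$ and $\kappa_0>0$, depending only on $\gamma$ and $r$, such that $\kappa_r(m,\Delta)\ge\kappa_0$ for every multiple $m$ of $m_0$.*

*Proof.* Fix $T$, and choose $u$ such that $R_T(u,0)$ carries no $r$-uniform measure. Suppose that the infimum in the definition of $\kappa_r$ vanishes at $(m,\Delta)=(2^k,1/k)$ for every $k$. Choose $\nu_k$ on $R_T(u,1/k)$ with $\operatorname{disc}(\nu_k)\le1/k$.

The total masses tend to one, so a subsequence converges weakly to a probability measure on $\bigcap_kR_T(u,1/k)=R_T(u,0)$. The mesh tends to zero, so this limit is $r$-uniform, a contradiction.

The infimum is therefore positive for some $k$. It does not decrease when the grid is refined or $\Delta$ is reduced, and there are finitely many sets $T$. ∎

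**Lemma 2.** *Assume (C1), (C2) and (2). Let $T\subsetneq\mathcal M$, let $Q$ be the cell containing $u\in[0,1]^T$, and put $Z=I(Y>e^t,X^T\in Q)$. For a function $g$ of $x^{\mathcal M^c}$, define*
$$
\pi=E[Z\mid g(X)],\qquad \pi_A=E[Z\mid g(X),\langle X^A\rangle].
$$
*If $E|\pi_A-\pi|\le2/J$ for all $A\subset H$ with $1\le|A|\le r$, then some measure $\nu$ on $R_T(u,\Delta)$ has $\operatorname{disc}(\nu)\le5\epsilon$.*

*Proof.* Write $\omega=\omega(t)$. Let $\Omega$ be the event in (C2), and let $F=\{P(\Omega\mid g(X))\ge1/2\}$. Markov's inequality gives $P(F^c)\le2\epsilon$. On $F$, every cell of $[0,1]^{\mathcal M}$ has conditional probability at least $\eta/2$ given $g(X)$.

Let $a=\min_v\alpha(u,v)=\alpha(u,v^*)$. On the cell containing $(u,v^*)$ we have $\alpha\le\min(a+\delta_m,\bar\alpha)$. Hence, by (C1) and (2), on $F$,
$$
\pi\ge\frac\eta2e^{-t\{\min(a+\delta_m,\bar\alpha)+\omega\}}\ge\frac1{\epsilon J}.\tag{3}
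$$
Put $w=I_F/\pi$ and $\mu(\cdot)=E[wZ\,I(X^H\in\cdot)]$. For each $A$,
$$
\sum_{Q'}|\mu\{v^A\in Q'\}-P(X^A\in Q')|\le E|w\pi_A-1|\le P(F^c)+\epsilon J\,E|\pi_A-\pi|\le4\epsilon .
$$
If $X^T\in Q$ and $X^H\notin R_T(u,\Delta)$, then $\alpha(X^{\mathcal M})>a+\Delta-\delta_m$. By (C1), (2) and the first inequality in (3),
$$
\mu\{R_T(u,\Delta)^c\}\le\frac2\eta e^{-t(\Delta-2\delta_m-2\omega)}\le\epsilon .
$$
Take $\nu$ to be the restriction of $\mu$ to $R_T(u,\Delta)$. ∎

The next lemma spreads an $r$-uniform measure to any prescribed point of an open set containing its support, even a point in another connected component.

**Lemma 3.** *Let $\nu$ be $r$-uniform on $[0,1]^H$. Let $G$ be a relatively open set containing $\operatorname{supp}\nu$, and let $v_0\in G$. There is a bounded $r$-uniform density that vanishes outside $G$ and is bounded away from zero on a neighborhood of $v_0$.*

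*Proof.* Choose $M\ge2$ so that $G$ contains every point of the cube within sup-distance $2/M$ of $\operatorname{supp}\nu\cup\{v_0\}$. Identify the cells of mesh $1/M$ with $\{1,\ldots,M\}^H$, and let $\bar\nu$ be the law induced by $\nu$.

Starting from $\bar\nu$, move each coordinate independently by $-1$, $0$ or $1$ with equal probabilities, staying in place if the move would leave $\{1,\ldots,M\}$. This kernel is doubly stochastic, so the resulting law $\lambda$ has uniform marginals of dimension at most $r$. Its support $E$ consists of all cells at sup-distance at most one from $\operatorname{supp}\bar\nu$, and these cells lie in $G$.

Let $\mathcal V$ be the span of the functions on $\{1,\ldots,M\}^H$ that depend on at most $r$ coordinates. We claim that a function $h\in\mathcal V$ that vanishes on $E$ is zero. A basis of $\mathcal V$ is
$$
e_{A,b}(a)=\prod_{j\in A}I(a_j>b_j),\qquad |A|\le r,\quad b\in\{1,\ldots,M-1\}^A .
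$$
If $h\ne0$, choose $(A,b)$ with a nonzero coefficient and $|A|$ maximal. By $r$-uniformity, some $a\in\operatorname{supp}\bar\nu$ has $a^A=b$. Take the mixed forward difference of $h$ at $a$ in all coordinates of $A$. It annihilates $e_{A',b'}$ when $A'\not\supset A$, and it maps $e_{A,b'}$ to $I(b'=b)$. By maximality it therefore equals the chosen coefficient. But it involves only values of $h$ on $E$, so it is zero. This proves the claim.

By the claim, evaluations at points of $E$ span the dual of $\mathcal V$. Let $\zeta$ be counting measure on the cells whose closures contain $v_0$. There is a signed measure $\sigma$ on $E$ with $\int h\,d\sigma=\int h\,d\zeta$ for all $h\in\mathcal V$. For small $\delta>0$,
$$
\lambda+\delta(\zeta-\sigma)\ge\delta\zeta ,
$$
and the left side has the same total mass and the same marginals of dimension at most $r$ as $\lambda$. Spreading its mass uniformly within each cell gives the density. ∎

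**Proof of Theorem 1.** For each $T\subsetneq\mathcal M$, use (1) to fix $u_T$ such that every measure on $R_T(u_T,\Delta)$ has $\operatorname{disc}>5\epsilon$. Let $Q_T$ be the cell containing $u_T$.

*Concentration.* A round of Step 1 has at most $p^r(J+1)^{(J+1)m^r}\le p^re^{m^rJ^2}$ choices of $(A,\phi)$, since $J\ge2$. Leaving $g$ unchanged is among the choices. Thus all candidate functions in all rounds lie in a deterministic set of size at most $\exp(rJ^2\log p+m^rJ^4)$.

Let $\mathcal E$ be the event that each of the following sample means is within $J^{-2}$ of its expectation:

- $\hat\rho(g)$, for all these functions $g$ and all pairs $(T,Q_T)$;
- the frequencies of $\{X^B\in Q\}$ and $\{Y>e^t,X^B\in Q\}$, for all cells with $1\le|B|\le\bar s$.

There are fewer than $2^s$ pairs and at most $(pm)^{\bar s}$ cells. Hoeffding's inequality shows that $P(\mathcal E^c)$ is at most the stated bound. We now work on $\mathcal E$.

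*Screening.* We show that $\mathcal C(T)$ meets $H$ for each $T\subsetneq\mathcal M$. If it does not, then every $g_k$ in the run for $(T,Q_T)$ is a function of $x^{\mathcal M^c}$. The $J^2$ winning utilities sum to $\hat\rho(g_0)-\hat\rho(g_{J^2})\le1$, so in some round $k$ all utilities are at most $J^{-2}$.

Regard $g=g_{k-1}$ as a fixed function, use the notation of Lemma 2, and write $\rho$ for the population version of $\hat\rho$. Rounding $\pi_A$ to $\mathcal G$ gives a candidate $g'$ with $\rho(g')\le E(Z-\pi_A)^2+1/(4J^2)$. Also $\rho(g)\ge E(Z-\pi)^2$, and $\rho(g)-\rho(g')\le3J^{-2}$ on $\mathcal E$. Therefore
$$
E(\pi_A-\pi)^2=E(Z-\pi)^2-E(Z-\pi_A)^2\le4J^{-2}.
$$
Lemma 2 now contradicts the choice of $u_T$. By induction on $|T|$, we obtain $\mathcal M\in\mathcal T_s$.

*Pruning.* Since $J^{-2}\le\epsilon$, every populated cell has probability at least $3\epsilon$. By (1), all cells of $[0,1]^{\mathcal M}$ are populated.

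Write a populated cell as $Q=Q_1\times Q_2$, where $Q_1$ is its active part and $Q_2$ its inactive part. Let $a_Q=\inf\{\alpha(x^{\mathcal M}):x^{B\cap\mathcal M}\in Q_1\}$. Some cell $Q^*$ of $[0,1]^{\mathcal M}$ lying over $Q_1$ has $\inf_{Q^*}\alpha=a_Q$. By (C2),
$$
P(X^{\mathcal M}\in Q^*,\ X^{B\setminus\mathcal M}\in Q_2)\ge(3\epsilon-\epsilon)\eta\ge\epsilon\eta .
$$
With $\omega=\omega(t)$, condition (C1) gives
$$
\epsilon\eta\, e^{-t\{\min(a_Q+\delta_m,\bar\alpha)+\omega\}}\le P(Y>e^t,X^B\in Q)\le e^{-t(a_Q-\omega)}.
$$
The left side is at least $2/J$, so on $\mathcal E$,
$$
\tfrac12\epsilon\eta\,e^{-t(\delta_m+\omega)}\le e^{ta_Q}N(Q)/n\le\tfrac32e^{t\omega}.
$$
By (2), any two populated cells therefore satisfy
$$
\Big|\frac1t\log\frac{N(Q)}{N(Q')}-(a_{Q'}-a_Q)\Big|\le\frac\Delta2-\delta_m.\tag{4}
$$

If the cells differ only in an inactive coordinate, then $a_Q=a_{Q'}$, and (4) shows that this coordinate is discarded.

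If $j$ is active, take $T=\mathcal M\setminus\{j\}$. Then $R_T(u_T,\Delta)\ne[0,1]$, because Lebesgue measure has $\operatorname{disc}=0$. Hence two points that differ only in coordinate $j$ have values of $\alpha$ more than $\Delta$ apart. Their cells satisfy $a_{Q'}-a_Q>\Delta-\delta_m$, and (4) with $B=\mathcal M$ shows that $j$ is kept. ∎

**Proof of Theorem 2.** Fix an integer $k\ge1$ and a point $z=(u_0,v_0)$. The open set
$$
G=\{v:\alpha(u_0,v)<\alpha(z)+1/(2k)\}
$$
contains $v_0$ and $R_T(u_0,0)$. Since $T$ is an $r$-trap, Lemma 3 supplies a density $q$. Choose an open neighborhood $O$ of $u_0$ on which $\sup_v|\alpha(u,v)-\alpha(u_0,v)|\le1/(2k)$. Put $\psi(u,v)=I_O(u)q(v)$ and $\beta=\alpha(z)+1/k$.

Then $\beta\ge\alpha$ wherever $\psi>0$. On some neighborhood of $z$, the function $\psi$ is bounded away from zero and $\beta\le\alpha+2/k$. For each $k$, finitely many of these neighborhoods cover the cube.

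List the resulting pairs, over all $k$, as $(\psi_i,\beta_i)$. Multiply each $\psi_i$ by a positive constant so that $\sum_i\sup\psi_i\le1/2$, and define
$$
f(y\mid u,v)=\Big\{1-\sum_i\psi_i(u,v)\Big\}I(0<y<1)+\sum_i\psi_i(u,v)\beta_iy^{-\beta_i-1}I(y\ge1).
$$
Part (iii) is immediate. If $|A|\le r$, integrating over $v^{H\setminus A}$ replaces each density $q$ by $1$. The result does not depend on $v^A$, which proves (ii).

For $y\ge1$ we have $S(y\mid u,v)=\sum_i\psi_i(u,v)y^{-\beta_i}$. The finite cover at level $k$ gives $c_k\in(0,1)$ such that, everywhere on the cube,
$$
c_ky^{-\alpha-2/k}\le S(y\mid u,v)\le y^{-\alpha}.\tag{5}
$$
Thus (C1) holds with $\omega(t)=\inf_k\{2/k+t^{-1}\log(1/c_k)\}$. Finally, $yf/S$ is a weighted average of numbers $\beta_i\in[\alpha,\bar\alpha+1]$. By (5), those exceeding $\alpha+3/k$ have total weight at most $y^{-1/k}/c_k$. This proves (i). ∎

**Proof of Theorem 3.** Let $T$ be an $r$-trap, and take $(Y,U,V)$ from Theorem 2. Place $U$ in the first $|T|$ columns. For an injection $\iota$ of $H$ into the other columns, let $P_\iota$ place $V$ according to $\iota$ and fill the remaining columns with independent uniform variables. Choose $\iota$ uniformly at random. Let $P_0$ keep the law of $(Y,U)$ and make all other columns independent uniform variables, independent of $(Y,U)$.

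(i) For nonempty $A\subset H$ with $|A|\le r$, consider a modified run of the rule. Candidates meeting $\iota(H\setminus A)$ are barred, and the run stops before it would exceed $d$ covariates.

Suppose that the original run retains $\mathcal M$. Its first winner that meets $\iota(H)$ does so in $\iota(A)$ for some such $A$. The modified run for this $A$ agrees with the original through that round, so it selects $\iota(A)$.

The modified run reads only $Y$ and the columns outside $\iota(H\setminus A)$. By Theorem 2(ii), these have the same law under $P_\iota$ as under $P_0$. Given the restriction of $\iota$ to $H\setminus A$, its output is therefore independent of the restriction to $A$. Under this conditioning, a fixed element of $A$ is placed uniformly among at least $p-s$ columns, so it is selected with probability at most $d/(p-s)$. Summing over $A$ proves (i).

(ii) The likelihood ratio $dP_\iota/dP_0$ is $\Lambda=f(y\mid u,v)/f_0(y\mid u)$, evaluated at the columns given by $\iota$, where $f_0=\int f\,dv$. By Theorem 2(iii),
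$$
E_0\Lambda^2\le\iint\sup_vf\,dy\,du\le2 .
$$
Use the Hoeffding decomposition in $L^2(P_0)$, conditionally on $(Y,U)$. Theorem 2(ii) gives $\Lambda=1+\sum_{A\subset H,|A|>r}\Lambda_A$, with $\sum_A\|\Lambda_A\|^2\le1$. Decompose a query as $\varphi=\sum_B\varphi_B$, so that $\sum_B\|\varphi_B\|^2\le1$. Orthogonality and the Cauchy–Schwarz inequality give
$$
(E_\iota\varphi-E_0\varphi)^2\le\sum_{B\subset\iota(H),\ |B|>r}\|\varphi_B\|^2 .
$$
A fixed $B$ lies in $\iota(H)$ with probability at most $\{|H|/(p-|T|)\}^{|B|}\le(s/p)^{|B|}$. Hence $|E_\iota\varphi-E_0\varphi|>\tau$ for at most a fraction $\tau^{-2}(s/p)^{r+1}$ of the injections.

Let the oracle answer $E_0\varphi$ whenever this is allowed, and $E_\iota\varphi$ otherwise. Condition on any internal randomness of the algorithm. The answers $E_0\varphi$ determine a sequence of $K$ queries and an output that do not depend on $\iota$. The actual run departs from this sequence with probability at most $K\tau^{-2}(s/p)^{r+1}$. The fixed output contains $\iota(H)$ with probability at most $d/(p-s)$. This proves (ii).

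For the last statement, put $\alpha'=1/\gamma'$ and $t_0=2\log n/\underline\alpha$. Let $Y'=Y$ if $\log Y\le t_0$, and otherwise let
$$
\log Y'=t_0+(\log Y-t_0)\,\alpha(X^{\mathcal M})/\alpha'(X^{\mathcal M}).
$$
By (5), the two samples coincide with probability at least $1-1/n$. For $t>t_0$, we have $P(Y'>e^t\mid x)=S(e^{t'}\mid x)$ with $t'=t_0+(t-t_0)\alpha'/\alpha\in[t/2,2t]$. Also $|\alpha t'-\alpha't|=|\alpha-\alpha'|t_0\le2/\underline\alpha$. Thus $Y'$ satisfies (C1) for $\gamma'$ with $\omega'(t)=2\omega(t/2)+2/(\underline\alpha t)$. ∎

**Proof of Theorem 4.** Assume (a), and take $m_0,\Delta,\kappa_0$ from Lemma 1. Choose $\bar s\ge s$ and a multiple $m$ of $m_0$ with $\delta_m\le\Delta/8$. By (C2), every cell of $[0,1]^{\mathcal M}$ has probability at least $\eta(m,1/2)/2$. Hence (1) holds with $\epsilon=\min\{\kappa_0,\eta(m,1/2)/2\}/8$. Choose $t$ and then $J$ to satisfy (2). None of these choices involves $n$ or $p$, so Theorem 1 gives (b), and (b) implies (c).

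The procedure uses the data only through $O(p^r)$ means of functions with values in $[0,1]$. The proof of Theorem 1 needs only that these means lie in $[0,1]$ and are accurate to $J^{-2}$. Replace each mean by a single query, with the answer truncated to $[0,1]$. This gives exact recovery at cost $O(p^r)$, and hence (d).

If (a) fails, the laws of Theorem 3 belong to $\mathcal P_p^r(\gamma,\omega,\eta)$ with $\eta(m,\epsilon)=m^{-s}$. They rule out (c) and (d).

The final assertion follows from the upper bound with $r=\ell(\gamma)$ and Theorem 3(ii) with $r=\ell(\gamma)-1$ and $d=s$. When $\ell(\gamma)=1$, note that every probability measure is $0$-uniform, so $\emptyset$ is a $0$-trap. The proofs of Lemma 3, Theorem 2 and Theorem 3(ii) apply unchanged with $r=0$. ∎

**Proof of Proposition 1.** If $u$ is the $T$-part of a global maximizer, then $R_T(u,0)$ is a slice of $\arg\max\gamma$. If $T$ is an $r$-trap, this compact slice projects onto $[0,1]^r$ in any $r$ coordinates of $H$. This proves (ii) and the first assertion of (i).

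The condition in (i) says that for each $j$ there is $c_j$ with $\max_{z_j=c_j}\gamma(z)<\max\gamma$, which is an open condition. It is dense because multiplying $\gamma$ by $1-\delta\|z-z^*\|_\infty$ makes a given maximizer $z^*$ unique.

For (iii), fix $T$ and choose $u$ such that $\gamma(u,\cdot)$ is nonconstant. Under a $k$-uniform measure the sum has the same mean as under Lebesgue measure. This mean lies strictly between the extreme values of the sum, so $T$ is not a $k$-trap.

For (iv), if $c$ is an endpoint of the range, the maximizer is unique and (i) applies. Otherwise the hyperplane $\theta^\top z=c$ meets the open cube. For $T\ne\emptyset$, the values of $u$ whose slices meet the hyperplane then have nonempty interior. A copula on the maximizers in such a slice forces $\sum_{j\in T}\theta_ju_j=c-\sum_{j\in H}\theta_j/2$, which fails for some of these $u$. For $T=\emptyset$, a copula forces $c=\sum_j\theta_j/2$, and a $2$-uniform measure is impossible because it gives $\theta^\top z$ positive variance. ∎

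**Proof of Proposition 2.** Take $s$ with $s-4r>\sqrt s$. Let $R\subset[0,1]^s$ be the closed set of points that have at most $r$ coordinates below $1/2$, or at most $r$ coordinates above $1/2$. Put $\gamma(z)=2-\operatorname{dist}_\infty(z,R)$.

If $|T|>2r$, take $u$ with $r$ zeros and all other entries one. Then $R_T(u,0)=[1/2,1]^H$, which carries no copula. If $|T|\le2r$, take $u=(1,\ldots,1)$. Under a $2$-uniform measure on $R_T(u,0)$, the sum $\sum_{j\in H}\operatorname{sign}(v_j-1/2)$ would have second moment at most $s$ and absolute value at least $s-4r$, which is impossible. Hence $\ell(\gamma)\le2$.

Let $F_+$ have density $2\delta$ on $[0,1/2)$ and $2(1-\delta)$ on $[1/2,1]$, and let $F_-$ be its reflection. Give each $A\subset\{1,\ldots,s\}$ with $|A|\le r$ the mass
$$
\sum_{B\supset A,\ |B|\le r}(-1)^{|B\setminus A|}\delta^{|B|}=\delta^{|A|}\{1+O(\delta)\}.
$$
For small $\delta$ these masses are positive. By Möbius inversion they define a random set that contains any given $B$ with $|B|\le r$ with probability $\delta^{|B|}$. Draw the coordinates in this set uniformly below $1/2$ and the others uniformly above, independently. The resulting law is concentrated on $R$, and any $r$ coordinates are independent with law $F_+$. By symmetry the same is possible for $F_-$. Thus $\emptyset$ is an $r$-trap for both functions $\gamma\circ F_\pm^{-1}$, where $F_\pm^{-1}$ acts coordinatewise.

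Let $X^{(p)}$ be uniform, and choose the sign $\pm$ according to whether $X^{(p)}>1/2$. For $j<p$, set $X^{(j)}=F_\pm^{-1}(V^{(j)})$ with independent uniform $V^{(j)}$. All marginals are uniform, and (C2) holds with $\eta=(2\delta/m)^s$. Given the sign, generate $Y$ from $s$ of the $V^{(j)}$ by applying Theorem 2 to $\gamma\circ F_\pm^{-1}$. Then (C1) holds for $\gamma$, and parts (ii) and (iii) of Theorem 2 hold with $U=X^{(p)}$. The proofs of Theorem 3(i) and (ii) use only these properties, with $\iota$ ranging over the first $p-1$ columns. ∎

## References

[1] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[2] Sasaki, Y., Tao, J. and Wang, Y. (2024). High-dimensional tail index regression. arXiv:2403.01318.

[3] Wang, H. and Tsai, C.-L. (2009). Tail index regression. *J. Amer. Statist. Assoc.* 104, 1233–1240.

[4] Chen, L. and Zhou, C. (2026). Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.

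[5] Gardes, L. and Podgorny, A. (2025). Dimension reduction for the estimation of the conditional tail index. *Scand. J. Statist.*

[6] Yang, T. T. (2026). Testing tail-index homogeneity via exceedance-covariate independence. arXiv:2610.21019.

[7] Yoshida, T. and Umezu, Y. (2024). Sure independence screening for covariate-dependent extreme value index estimation. arXiv:2410.15705.

[8] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* 70, 849–911.

[9] Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

[10] Abbe, E., Boix-Adserà, E. and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. *COLT*.

[11] Austrin, P. and Mossel, E. (2009). Approximation resistant predicates from pairwise independence. *Comput. Complexity* 18, 249–271.

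[12] Kothari, P., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

[13] Mansour, Y. and McAllester, D. (2002). Boosting using branching programs. *J. Comput. System Sci.* 64, 103–112.

[14] Globus-Harris, I., Harrison, D., Kearns, M., Roth, A. and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.

[15] Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

[16] Klivans, A. and Servedio, R. (2006). Toward attribute efficient learning of decision lists and parities. *J. Mach. Learn. Res.* 7, 587–602.

[17] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 983–1006.
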